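# A Short Proof of Polynomial Time Perfect Sampling for Two-rowed Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Kijima and Matsui on perfect sampling of $2\times n$ contingency tables. Their algorithm returns an exactly uniform table. When the column sums are sorted in non-increasing order, its expected running time is $O(n^3\ln N)$, where $N$ is the table sum and arithmetic operations and random numbers have unit cost. We write the update rule as the floor of a convex combination, which makes monotonicity nearly immediate. We then compare the top and bottom chains directly, using a weighted sum of the amounts by which entries of the bottom chain exceed those of the top chain. One telescoping sum shows that this quantity contracts. Path coupling and the covering relation of the partial order are not needed.

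## 1 Introduction

In this paper, we give a new proof of the main theorem of Kijima and Matsui [7]. It concerns a sampler for $2\times n$ contingency tables based on monotone coupling from the past (CFTP), due to Propp and Wilson [10]. The theorem says that the output is exactly uniform and that, after the columns are sorted, the expected running time is $O(n^3\ln N)$. We prove it for the same algorithm, under the same condition and in the same unit-cost model. We also recover their bound on the mixing rate with the same constant.

A contingency table is a nonnegative integer matrix whose row and column sums are given. Random tables are used in statistical tests of independence. Counting tables is #P-complete even for two rows [6], but two-rowed tables can be sampled efficiently. Dyer and Greenhill [5] proved rapid mixing for the chain which resamples a random pair of columns. Kijima and Matsui restricted that chain to consecutive pairs and showed that the restricted chain is monotone.

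Several other exact samplers are known. Dyer [4] combined dynamic programming with rejection for a fixed number of rows. DeSalvo and Zhao [3] gave a very simple rejection sampler for two rows, whose acceptance probability is exponentially small in $n$ for some margins. DeSalvo [2] recently analyzed a bit-by-bit sampler, with bounds exponential in $n$. A recent preprint [9] gives an exact sampler for general $m\times n$ tables with polynomial expected bit complexity. We use none of these results.

The proof in [7] reduces both monotonicity and rapid mixing to pairs of tables that differ by one unit move. For monotonicity, it characterizes the covering relation of a partial order and checks each position of the update relative to a cover. For mixing, it builds a weighted graph on the tables and applies path coupling through a second case analysis. We treat an arbitrary ordered pair at once. Call the amount by which a first-row entry of the lower table exceeds that of the upper table the *excess* of that column. The running time bound rests on three observations.

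1. Updating two columns does not increase their total excess.
2. If the columns are sorted, the right column receives at most half of the remaining excess on average.
3. The first column never has any excess.

Some ingredients have precedents. The chain, the partial order and the algorithm are from [7]. Our weights are the edge lengths of [7] up to scaling, and the second observation appears there for a single unit of discrepancy. Lemma 4.1 is an interlacing property of the same kind as the alternating inequalities of [8]. The first observation is an instance of the principle that conservative order-preserving maps are $\ell^1$-nonexpansive (Crandall and Tartar [1]). Applying a weighted potential directly to the top and bottom chains follows Wilson [11], who weights differences of heights. Our contribution is to weight the one-sided excess instead, so that the third observation removes the only unfavorable term.

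Section 2 recalls CFTP, and Section 3 describes the sampler. We prove monotonicity and exactness in Section 4, and the running time bound in Section 5.

## 2 Review of Coupling From The Past

Let $\Omega$ be a finite set, and let $\Lambda_1,\Lambda_2,\dots$ be independent and identically distributed. Consider a Markov chain on $\Omega$ whose transition from time $-t$ to time $-t+1$ is $x\mapsto\phi(x,\Lambda_t)$. The passage from time $-t$ to time $0$ is the random map
$$\Phi_t=\phi(\cdot,\Lambda_1)\circ\phi(\cdot,\Lambda_2)\circ\cdots\circ\phi(\cdot,\Lambda_t).$$
The *coalescence time* is $T_*=\min\{t\ge1\mid \Phi_t\text{ is constant}\}$. Since $\Phi_{t+1}=\Phi_t\circ\phi(\cdot,\Lambda_{t+1})$, all the maps $\Phi_t$ with $t\ge T_*$ are constant and have the same value, which we call $Y$.

**Theorem 2.1** (Propp and Wilson [10]) *If $\pi$ is a stationary distribution and $T_*<\infty$ with probability 1, then $Y$ has distribution $\pi$.*

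**Proof:** Take $Z$ with distribution $\pi$, independent of the $\Lambda_t$. Then $\Phi_t(Z)$ has distribution $\pi$ for every $t$, and $\Pr(\Phi_t(Z)\ne Y)\le\Pr(T_*>t)\to0$. ∎

Suppose that $\Omega$ has a partial order $\succeq$ with a maximum $x_{\rm U}$ and a minimum $x_{\rm L}$. The chain is *monotone* if every map $\phi(\cdot,\lambda)$ preserves $\succeq$. In that case $\Phi_t(x_{\rm U})\succeq\Phi_t(x)\succeq\Phi_t(x_{\rm L})$ for all $x$, so for $t\ge 1$,
$$T_*\le t\iff\Phi_t(x_{\rm U})=\Phi_t(x_{\rm L}).\tag{1}$$

## 3 The Perfect Sampler for $2\times n$ Tables

Let $n\ge2$, since one column admits only one table. The row sums $r_1,r_2$ and the column sums $s_1,\dots,s_n$ are positive integers with $r_1+r_2=s_1+\dots+s_n=N$. We identify a table with its first row, so the state space is
$$\Xi=\{x\in\mathbb Z^n\mid 0\le x_i\le s_i\ (1\le i\le n),\ x_1+\dots+x_n=r_1\}.$$

Fix $j\in\{1,\dots,n-1\}$. If $x_j+x_{j+1}=a$, the feasible values of $x_{j+1}$ are the integers from
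$$\ell(a)=\max\{0,a-s_j\}\qquad\text{to}\qquad h(a)=\min\{a,s_{j+1}\}.$$
For $u\in[0,1)$ and integers $a\in[0,s_j+s_{j+1}]$, put
$$g(a)=\ell(a)+\big\lfloor u\,(h(a)-\ell(a)+1)\big\rfloor=\big\lfloor(1-u)\,\ell(a)+u\,(h(a)+1)\big\rfloor.\tag{2}$$
We suppress the dependence on $j$ and $u$. For $\lambda=j+u\in[1,n)$, the update $x'=\phi(x,\lambda)$ is
$$x'_j=a-g(a),\qquad x'_{j+1}=g(a),\qquad\text{where }a=x_j+x_{j+1},$$
with the other entries unchanged. This is exactly the update function of [7], because $a-\ell(a)=\min\{a,s_j\}$ and $h(a)-\ell(a)=\min\{a,\ s_j+s_{j+1}-a,\ s_j,\ s_{j+1}\}$.

We take each $\Lambda_t$ uniform on $[1,n)$, so that $j$ and $u$ are independent and uniform. Given $j$, the new table is uniform among the tables that agree with $x$ outside columns $j$ and $j+1$. Hence the uniform distribution on $\Xi$ is stationary.

Write $f_x(i)=x_1+\dots+x_i$ and $S_i=s_1+\dots+s_i$ for $0\le i\le n$. Define $x_{\rm U},x_{\rm L}\in\Xi$ by
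$$f_{x_{\rm U}}(i)=\min\{r_1,S_i\},\qquad f_{x_{\rm L}}(i)=\max\{0,S_i-r_2\}.$$
These tables fill the first row greedily from the left and from the right, respectively.

**Algorithm 1** (Kijima and Matsui [7])

- **Step 1.** Put $t:=1$.
- **Step 2.** Draw those of $\Lambda_1,\dots,\Lambda_t$ which have not been drawn yet.
- **Step 3.** Compute $\Phi_t(x_{\rm U})$ and $\Phi_t(x_{\rm L})$.
- **Step 4.** If they agree, output this table. Otherwise put $t:=2t$ and return to Step 2.

**Theorem 3.1** *For any order of the columns, Algorithm 1 stops with probability 1, and its output is exactly uniform on $\Xi$.*

We prove this in the next section.

## 4 Monotonicity of the Chain

Write $x\succeq y$ if $f_x(i)\ge f_y(i)$ for all $i$. The first $i$ entries of the two rows of $x$ sum to $f_x(i)\in[0,r_1]$ and $S_i-f_x(i)\in[0,r_2]$. Therefore $x_{\rm U}\succeq x\succeq x_{\rm L}$ for every $x\in\Xi$.

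**Lemma 4.1** *For fixed $j$ and $u$, both $g(a)$ and $a-g(a)$ are non-decreasing in $a$.*

**Proof:** When $a$ increases by 1, each of $\ell(a)$ and $h(a)$ increases by 0 or 1. The convex combination in (2) then increases by an amount in $[0,1]$, so its floor increases by 0 or 1. ∎

**Lemma 4.2** *The chain is monotone.*

**Proof:** Let $x\succeq y$, and let $x',y'$ be their updates under the same $j$ and $u$. Only the $j$th partial sums can change. With $a=x_j+x_{j+1}$,
$$f_{x'}(j)=f_x(j+1)-g(a)=f_x(j-1)+(a-g(a)),$$
and the same holds for $y$ with $b=y_j+y_{j+1}$. By Lemma 4.1, the inequality $f_{x'}(j)\ge f_{y'}(j)$ follows from the first expression if $a\le b$, and from the second if $a\ge b$. ∎

**Proof of Theorem 3.1:** By (1) and Theorem 2.1, it suffices to show that $T_*<\infty$ with probability 1.

If $x\ne x_{\rm U}$, there is a $j$ with $x_j<s_j$ and $x_{j+1}>0$. Indeed, otherwise every entry after the first non-full one would be zero, which forces $x=x_{\rm U}$. An update at this $j$ with $u<1/(N+1)$ gives $x'_{j+1}=\ell(x_j+x_{j+1})<x_{j+1}$, and so moves $x$ strictly up in the order.

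Thus some finite block of updates, having positive probability, takes $x_{\rm L}$ to $x_{\rm U}$. By monotonicity it takes every table to $x_{\rm U}$. With probability 1, such a block occurs in one of infinitely many disjoint time intervals, and then $T_*<\infty$. ∎

## 5 Expected Running Time

As in [7], an arithmetic operation (including taking a floor) or the generation of a uniform random number takes constant time. We also assume the following, which can be arranged by sorting in $O(n\ln n)$ time.

**Condition 1** $s_1\ge s_2\ge\dots\ge s_n$.

**Theorem 5.1** *Under Condition 1, Algorithm 1 runs in expected time $O(n^3\ln N)$.*

Condition 1 enters the proof only through the next lemma.

**Lemma 5.2** *Under Condition 1, for fixed $j$, uniform $u$, and integers $0\le a\le b\le s_j+s_{j+1}$, we have $\mathrm E[g(b)-g(a)]\le(b-a)/2$.*

**Proof:** We have $\mathrm E[g(a)]=(\ell(a)+h(a))/2$. In passing from $a$ to $a+1$, the function $h$ increases only if $a<s_{j+1}$, and $\ell$ increases only if $a\ge s_j$. Since $s_j\ge s_{j+1}$, at most one of them increases, and it does so by 1. ∎

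Define weights by $w_1=0$ and $w_{j+1}=w_j+(n-j)$. They are increasing, with $w_2=n-1$ and $w_n=n(n-1)/2$. For $x\succeq y$, define the excesses and the potential by
$$d_i=\max\{y_i-x_i,\,0\},\qquad W(x,y)=\sum_{i=1}^n w_i\,d_i .$$
Note that $d_1=0$, because $x_1\ge y_1$. If $x\ne y$, then some $d_i$ is at least 1, because the two rows have the same sum. Also $\sum_i d_i\le r_1\le N$. Hence
$$n-1\le W(x,y)\le w_nN\qquad(x\succeq y,\ x\ne y).\tag{3}$$
Put $\kappa=n(n-1)^2$. The next lemma is the core of the proof.

**Lemma 5.3** *Assume Condition 1. Let $x\succeq y$, and let $x',y'$ be their updates under a common uniform $\Lambda\in[1,n)$. Then $\mathrm E[W(x',y')]\le(1-1/\kappa)\,W(x,y)$.*

**Proof:** Condition on $j=\lfloor\Lambda\rfloor$. Put $a=x_j+x_{j+1}$, $b=y_j+y_{j+1}$ and $\delta=\max\{b-a,0\}$, so that $\delta\le d_j+d_{j+1}$. The new excesses satisfy
$$d'_j+d'_{j+1}=\delta,\qquad \mathrm E[d'_{j+1}\mid j]\le\delta/2 .$$
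Indeed, if $b\le a$, both vanish by Lemma 4.1. If $b>a$, the same lemma gives $d'_{j+1}=g(b)-g(a)$ and $d'_j=\delta-d'_{j+1}$, and Lemma 5.2 applies. Consequently,
$$\mathrm E[w_jd'_j+w_{j+1}d'_{j+1}\mid j]\le\frac{w_j+w_{j+1}}2\,\delta\le\frac{w_j+w_{j+1}}2\,(d_j+d_{j+1}).$$
The other excesses do not change. Subtracting $w_jd_j+w_{j+1}d_{j+1}$, we obtain
$$\mathrm E[W(x',y')\mid j]-W(x,y)\le\tfrac12(n-j)(d_j-d_{j+1}).$$
Now average over $j$. The sum telescopes, and $d_1=0$, so
$$\mathrm E[W(x',y')]-W(x,y)\le\frac{(n-1)d_1-(d_2+\dots+d_n)}{2(n-1)}\le-\frac{W(x,y)}{2(n-1)w_n}=-\frac{W(x,y)}{\kappa}.\qquad∎$$

**Lemma 5.4** *Under Condition 1, $\mathrm E[T_*]\le n(n-1)^2(1+\ln(nN))$.*

**Proof:** Run the chains from $x_{\rm U}$ and $x_{\rm L}$ from time $-t$ to time $0$. They stay ordered by Lemma 4.2, so Lemma 5.3 applies at every step. By (1), (3) and Markov's inequality,
$$\Pr(T_*>t)\le\frac{\mathrm E[W(\Phi_t(x_{\rm U}),\Phi_t(x_{\rm L}))]}{n-1}\le\frac{nN}2\Big(1-\frac1\kappa\Big)^t .$$
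Let $t_0=\lceil\kappa\ln(nN/2)\rceil$. Since $\kappa\ln2>1$, we have $t_0\le\kappa\ln(nN)$. Moreover,
$$\Pr(T_*>t_0+k)\le(1-1/\kappa)^k\qquad(k\ge0).\tag{4}$$
Summing the tail probabilities gives $\mathrm E[T_*]\le t_0+\kappa\le\kappa(1+\ln(nN))$. ∎

**Proof of Theorem 5.1:** By (1), the algorithm performs the rounds $t=1,2,\dots,2^K$, where $K=\lceil\log_2T_*\rceil$. A round costs $O(t+n)$, so the total cost is $O(T_*+n(1+\log_2T_*))$. Lemma 5.4 and $n\le N$ give $\mathrm E[T_*]=O(n^3\ln N)$. Jensen's inequality gives $\mathrm E[\log_2T_*]\le\log_2\mathrm E[T_*]=O(\ln N)$. The expected cost is therefore $O(n^3\ln N)$. ∎

## 6 Discussions

We have proved Theorems 3.1 and 5.1 of [7] from the single formula (2) and the single drift estimate in Lemma 5.3.

The mixing bound of [7] follows as well. From any initial table, the distribution after $t$ steps is within $\Pr(T_*>t)$ of uniform in total variation, since $\Phi_t(x)=Y$ whenever $T_*\le t$. Under Condition 1, inequality (4) makes this at most $1/e$ for all $t\ge t_0+\kappa$. So the mixing rate is at most $n(n-1)^2(1+\ln(nN))$.

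The proof also shows the role of sorting. If $s_j<s_{j+1}$, then $\mathrm E[g(a)]$ has slope 1 for $s_j\le a\le s_{j+1}$. An update can then push all of the excess to the right, and Lemma 5.2 fails. This is consistent with the experiments in [7], where placing two small columns between two large ones slowed coalescence greatly.
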